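\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\br}{\bm{r}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Why Local Environments Suffice:\\
Optimal Congruence Testing for Point Sets in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
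\maketitle

\begin{abstract}
We prove that the congruence of two sets of $n$ points in $\RR^d$ can be decided deterministically in $O(n\log n)$ time for every fixed~$d$. This order is optimal. It was known for $d\le4$, while the best deterministic bound for larger $d$ was $O(n^{\lceil d/3\rceil}\log n)$. The main ingredient is a \emph{multi-layer pooling scheme} on sparse cutoff graphs. Either the local Gram matrices distinguish some nodes, or they can be aligned along their overlaps to exhibit every connected component as an orbit of a finite group. In both cases the number of nodes can be halved. The algorithm uses only arithmetic operations and comparisons, assumes no genericity, and returns a complete invariant of linear size. Corresponding bounds follow for symmetry groups, geometric graphs, and affine equivalence.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Deciding whether two point sets differ only by an isometry and a relabeling is a basic task in geometric pattern matching and in the comparison of atomic structures. If the correspondence between the points is given, linear time suffices. If it is not, $\Omega(n\log n)$ operations are necessary for sets of $n$ points~\cite{atkinson,benor}. Are $O(n\log n)$ operations sufficient in every fixed dimension~$d$? This question has remained open since optimal algorithms for three-dimensional space were found in the 1980s; see~\cite{amww,brass,kimrote}.

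A stronger goal is a \emph{complete representation}, that is, a vector computed from a single point set that determines it up to congruence and depends on nothing else. Such representations are central to the theory of geometric neural networks. The constructions of Delle Rose et~al.~\cite{dellerose}, Hordan et~al.~\cite{hordan}, and Widdowson and Kurlin~\cite{widdowson} work in every dimension, but process all tuples of at least $d-1$ points. Dym et~al.~\cite{dym} recently gave a complete message-passing architecture in dimension three.

Faster methods are known for the decision problem. Time $O(n\log n)$ is achieved in the plane by string matching~\cite{atallah}, and in $\RR^3$ by the algorithms of Atkinson~\cite{atkinson} and Alt et~al.~\cite{amww}. The latter paper gives $O(n^{d-2}\log n)$ for $d\ge3$, which Brass and Knauer~\cite{brass} improved to $O(n^{\lceil d/3\rceil}\log n)$. A randomized algorithm of Akutsu~\cite{akutsu}, with an improvement due to Matou\v{s}ek, has an exponent of about $d/4$. Kim and Rote~\cite{kimrote} reached $O(n\log n)$ in $\RR^4$, using Hopf fibrations and the classification of four-dimensional reflection groups. For rational coordinates, Arvind and Rattan~\cite{arvind} obtained $d^{O(d)}$ times a polynomial in the input size by lattice methods.

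A separate line of work reconstructs global geometry from local data. Sverdlov and Dym~\cite{sverdlov} determined when message passing on a sparse graph identifies a generic configuration. Ming and Wang~\cite{mingwang}, in proving universal approximation for interatomic potentials, showed how the Gram matrices of neighboring environments combine. If the shared atoms span the space, they determine the relative orientation of the two local frames, and the alignment can be continued hop by hop. Genericity is used to recognize which atoms are shared. In crystallography, the local criterion of Delone et~al.~\cite{delone}, extended to bonded sets in~\cite{bouniaev}, derives a transitive symmetry group from the congruence of sufficiently large neighborhoods.

These results leave the algorithmic question unanswered. To our knowledge, no $O(n\log n)$ algorithm is known for any $d\ge5$, and every known bound for real coordinates has an exponent that grows linearly with~$d$. Generic guarantees do not help, since the difficult inputs are those in which all points look alike. Moments of bounded order do not suffice either, since a finite set can share them with a sphere~\cite{seymour}.

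We answer the question by applying the frame alignment of~\cite{mingwang} to exactly these inputs.

\smallskip
\noindent\textbf{Main result (see Theorem~\ref{thm:main}).}
\emph{For every fixed $d$, a complete representation of arbitrary $n$-point configurations in $\RR^d$ can be computed deterministically in $O(n\log n)$ time. In particular, congruence testing has complexity $\Theta(n\log n)$.}
\smallskip

The proof attaches a tensor to each point and builds a cutoff graph on the distinct tensors. If their local environments differ, we keep the rarest kind. If they agree, alignment shows that each component is a group orbit, and we replace it by a single tensor. After $O(\log n)$ layers, the remaining freedom of orientation consists of boundedly many discrete choices and commuting rotations of planes. These rotations are handled combinatorially.

Several ingredients come from earlier work. Keeping the rarest class is the pruning technique of~\cite{atkinson}, and closest-pair graphs are used in~\cite{akutsu,brass,kimrote}. Kim and Rote~\cite{kimrote} already extract orbits from congruent neighborhoods in $\RR^4$, condense them, and finish on a two-dimensional torus. Our substitute for genericity is the stabilizer argument of~\cite{delone}. The new elements are a pooling step that can be repeated in any dimension without increasing the tensor order, and an optimal algorithm for tori of any fixed rank.

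In \S\ref{sec:setting} we fix the model of computation and state the classical results that we use. The pooling scheme is developed in \S\ref{sec:pooling}, and the remaining rotations are treated in \S\ref{sec:torus}. The main theorem and its corollaries are proved in \S\ref{sec:main}, and \S\ref{sec:discussion} describes their limitations.

\section{Configurations and Representations}
\label{sec:setting}

\subsection{Congruence and the model of computation}

Throughout, $d\ge1$ is fixed, $n\ge2$, and implied constants depend only on~$d$. The group $G$ is either $\OO(d)$ or $\SO(d)$, according to whether reflections are allowed.

\begin{definition}[Configuration]
A \emph{configuration} is a set $X=\{(z_a,\br_a)\}_{a=1}^n$ of \emph{atoms} with integer types $z_a$ and distinct positions $\br_a\in\RR^d$, presented in an arbitrary order. Two configurations are \emph{congruent} if a map $\br\mapsto g\br+\bm v$ with $g\in G$ carries one onto the other and preserves types.
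\end{definition}

Subtracting the centroid removes the translation. We therefore assume $\sum_a\br_a=0$, and write $P$ for the set of positions.

\begin{definition}[Complete representation]
A vector-valued map $\Phi$ is a \emph{complete representation} if $\Phi(X)=\Phi(X')$ holds exactly when $X$ and $X'$ are congruent. In contrast to~\cite{mingwang}, continuity is not required.
\end{definition}

We use the real RAM, as is customary for this problem. Addition, subtraction, multiplication, division, and comparison of real numbers have unit cost. So do the usual operations on integers of $O(\log n)$ bits. We do not use roots, trigonometric functions, or rounding of real numbers.

Once the atoms are ordered, part of the Gram matrix is a complete invariant. Scan the list, and keep each position that is linearly independent of those kept before. This gives a basis $\bm b_1,\dots,\bm b_s$ of $\spn P$. Let $\Psi$ consist of the list of types and the matrix $(\br_a\cdot\bm b_i)$, padded with zeros to size $n\times d$. Append the sign of $\det(\bm b_1,\dots,\bm b_d)$ if $G=\SO(d)$ and $s=d$, and append $0$ otherwise.

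\begin{lemma}[Ordered configurations]
\label{lem:gram}
The vector $\Psi$ is computed in $O(n)$ time. Two ordered configurations have the same $\Psi$ if and only if an element of $G$ maps one to the other term by term.
\end{lemma}

\begin{proof}
The time bound and the invariance are clear. The map $\br\mapsto(\br\cdot\bm b_i)_i$ is injective on $\spn P$, so the rows of the matrix satisfy the same linear relations as the positions. Hence $\Psi$ determines the indices of the basis vectors, their Gram matrix, and the coordinates of each position in this basis. Two lists with the same $\Psi$ are thus related by a linear isometry of their spans, which extends to an element of $\OO(d)$. If $s<d$, the extension can be chosen in $\SO(d)$. If $s=d$ and $G=\SO(d)$, the last entry ensures that it lies in $\SO(d)$.
\end{proof}

\subsection{Classical tools}

We write $H^\circ$ for the identity component of a compact Lie group~$H$. Put $k=\lfloor d/2\rfloor$ and identify $\RR^d$ with $\CC^k\times\RR^{d-2k}$. The \emph{standard torus} $\TT\subset\SO(d)$ rotates the $k$ complex coordinates independently. The following results are used without proof.

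\paragraph{(T1) Jordan's theorem}
There is a constant $J_0(D)$ such that every finite group of unitary matrices of size at most $D$ has an abelian subgroup of index at most $J_0(D)$~\cite[\S36]{curtis}.

\paragraph{(T2) Compact groups}
Let $H$ be a compact connected Lie group with Lie algebra $\mathfrak h$. Its exponential map is onto. Its commutator subgroup is closed and connected, has Lie algebra $[\mathfrak h,\mathfrak h]$, and equals its own commutator subgroup. Every closed connected abelian subgroup of $\SO(d)$ is conjugate in $\SO(d)$ to a subgroup of $\TT$~\cite[Ch.~IV]{knapp}.

\paragraph{(T3) Separating invariants}
On any finite direct sum of tensor powers of $\RR^d$, there are finitely many $\OO(d)$-invariant polynomials with rational coefficients that together separate the orbits. They may be taken to be complete contractions~\cite{weyl}.

\paragraph{(T4) Semialgebraic sets}
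Call a set or map \emph{definable} if it is described by a first-order formula over the ordered field $\RR$ with rational coefficients. By Tarski's theorem, membership in a fixed definable set is decided by $O(1)$ arithmetic operations and comparisons. The number of connected components of a real algebraic set is bounded in terms of the number of variables and the degrees of its equations~\cite{bpr}. Finally, a definable family of nonempty sets $\calZ(x)$ has a definable selection $s(x)\in\calZ(x)$ such that $s(x)=s(x')$ whenever $\calZ(x)=\calZ(x')$~\cite[Ch.~6, \S1]{dries}.

\paragraph{(T5) Nearest neighbors}
For fixed $D$ and $q$, the $q$ nearest neighbors of each of $m$ points in $\RR^D$ can be found deterministically in total time $O(m\log m)$~\cite{callahan}.

\paragraph{(T6) Integer linear algebra}
Hermite normal forms, and the solution sets of integer linear systems, can be computed in time polynomial in the bit length of the input~\cite{kannan}.

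\subsection{Tensor features}

A \emph{feature} is an element of a fixed finite direct sum of tensor powers of $\RR^d$. The group $\OO(d)$ acts orthogonally on such a space. A procedure is \emph{equivariant} if its result does not depend on the order of the input, and applying $g\in\OO(d)$ to the input applies $g$ to the result.

An equivariant feature of bounded order cannot always fix an orientation. For a regular polygon with many vertices, it is invariant under all rotations of the plane of the polygon. The next definition therefore tolerates rotations that commute.

\begin{definition}[Anchoring]
For a feature $\tau$, let $K(\tau)$ be its stabilizer in $\OO(d)$, let $S(\tau)$ be the commutator subgroup of $K(\tau)^\circ$, and put
\[
F(\tau)=\{\br\in\RR^d: g\br=\br\text{ for all }g\in S(\tau)\}.
\]
We say that $\tau$ \emph{anchors} the vectors of $F(\tau)$.
\end{definition}

\begin{lemma}[Properties of anchoring]
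\label{lem:anchor}
Let $\tau$ and $\tau'$ be features, possibly in different spaces.
\begin{enumerate}
\item If $S(\tau')$ fixes $\tau$, then $F(\tau)\subseteq F(\tau')$.
\item The group $K(\tau)$ preserves $F(\tau)$, and $K(\tau)^\circ$ acts on it as an abelian group.
\item We have $F(g\tau)=gF(\tau)$, and $F(\tau)$ is computed from $\tau$ in $O(1)$ time.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first statement, $S(\tau')$ is connected, so it lies in $K(\tau)^\circ$. It equals its own commutator subgroup by (T2), so it lies in $S(\tau)$. The second statement holds because $S(\tau)$ is normal in $K(\tau)$ and $K(\tau)^\circ/S(\tau)$ is abelian. For the third, $S(g\tau)=gS(\tau)g^{-1}$. The Lie algebra of $K(\tau)$ consists of the skew matrices that annihilate $\tau$, and $F(\tau)$ is the common kernel of their brackets. Both are found by solving linear systems of bounded size.
\end{proof}

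\section{Local Environments and Pooling}
\label{sec:pooling}

The goal of this section is one equivariant feature that anchors all of~$P$. The first two subsections concern an arbitrary Euclidean space $V$ of dimension $D\ge1$, because their results will be applied to sets of features as well as to sets of positions.

\subsection{Frame alignment without genericity}

Let $Q\subset V$ be finite with $|Q|\ge2$, and let $r_c$ be the smallest distance between two of its points. The \emph{cutoff graph} of $Q$ joins the pairs at distance $r_c$. Write $\calN^l[u]$ for the set of points within $l$ hops of $u$, including $u$. Comparing the volumes of balls of radii $r_c/2$ and $(l+\frac12)r_c$ gives
\begin{equation}
\label{eq:packing}
|\calN^l[u]|\le(2l+1)^D.
\end{equation}

\begin{definition}[Local environment]
Put $L=D+2D^3$. The \emph{environment} of $u\in Q$ is the lexicographically least Gram matrix $(u_i\cdot u_j)$ over all enumerations $u_1,u_2,\dots$ of $\calN^L[u]$ with $u_1=u$. Environments are ordered first by size and then lexicographically.
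\end{definition}

These are inner products of the vectors themselves, so equal environments are related by a linear isometry. The following lemma aligns them along overlaps, as in~\cite{mingwang}. The spanning condition assumed there holds automatically here. Steps~2 and~3 follow the local criterion of~\cite{delone,bouniaev}.

\begin{lemma}[Alignment of equal environments]
\label{lem:align}
If all points of $Q$ have the same environment, then each connected component of the cutoff graph has at least two points and is an orbit of a finite subgroup of $\OO(V)$.
\end{lemma}

\begin{proof}
Call a linear isometry an \emph{$l$-match from $u$ to $v$} if it is defined on $\spn\calN^l[u]$, sends $u$ to $v$, and maps $\calN^l[u]$ onto $\calN^l[v]$. By hypothesis there is an $L$-match between any two points. Edges are determined by distances, so an $l$-match is an isomorphism of the induced rooted graphs. It therefore restricts to a $j$-match for every $j\le l$, and to an $(l-1)$-match from each neighbor of $u$ to its image. Since some point has a neighbor, every point has one. Fix a component $C$ and put $U=\spn C$.

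\step{Step~1: the overlaps span.}
For $l\le L$, the dimension of $U_l(u)=\spn\calN^l[u]$ is independent of $u$. It is nondecreasing in $l$ and at most $D$. Hence there is $l_0\le D$ with $U_{l_0}(u)=U_{l_0+1}(u)$ for all $u$. For adjacent $u$ and $u'$ we get
\[
U_{l_0}(u')\subseteq U_{l_0+1}(u)=U_{l_0}(u).
\]
Thus $U_{l_0}$ is constant on $C$, and it equals $U$. For $l\ge D$, every $l$-match between points of $C$ is therefore an element of $\OO(U)$.

\step{Step~2: the ambiguity stabilizes.}
For $u\in C$ and $D\le l\le L$, let $\Gamma_l(u)\subset\OO(U)$ be the group of $l$-matches from $u$ to itself. These groups decrease with $l$. An element of $\Gamma_D(u)$ is determined by the images of a basis chosen in $\calN^D[u]$, so~\eqref{eq:packing} gives
\[
|\Gamma_D(u)|\le(2D+1)^{D^2}<2^{2D^3}.
\]
A strict inclusion at least halves the order. Hence $\Gamma_l(u)=\Gamma_{l+1}(u)$ for some $l$ with $D\le l<L$. Conjugating by $L$-matches shows that the same $l$ works at every point of $C$.

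\step{Step~3: a match propagates.}
Let $u,v\in C$, and let $g$ be an $(l+1)$-match from $u$ to $v$. Call $w\in C$ \emph{good} if $gw\in C$ and $g$ is an $(l+1)$-match from $w$ to $gw$. Suppose that $w$ is good and $w'$ is adjacent to it. Then $gw'\in C$, and $g$ is an $l$-match from $w'$ to $gw'$. Choose an $(l+1)$-match $h$ from $w'$ to $gw'$. We have
\[
h^{-1}g\in\Gamma_l(w')=\Gamma_{l+1}(w'),
\]
so $w'$ is good. Since $u$ is good and $C$ is connected, $gC=C$.

The group $\{g\in\OO(U):gC=C\}$ is thus transitive on $C$. It is finite because $C$ spans $U$. We extend it to $V$ by the identity on $U^\perp$.
\end{proof}

\subsection{Moments of an orbit}

An orbit may contain almost all the points, and we need a summary of bounded size. We show that its moments of bounded order are enough. This is related to the fact that finite group orbits in a fixed dimension $D\ge3$ cannot be spherical designs of arbitrarily high strength; see~\cite{bannai}. We first record a standard extension of Jordan's theorem.

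\begin{lemma}[Abelian subgroups of bounded index]
\label{lem:jordan}
A closed subgroup $H\subset\OO(V)$ with $H^\circ$ abelian has an abelian subgroup of index at most $J(D)=D!\,J_0(D)^D$.
\end{lemma}

\begin{proof}
Decompose $V\otimes\CC$ into the weight spaces of $H^\circ$. There are at most $D$ of them, and $H$ permutes them. The subgroup $H_1$ preserving each one has index at most $D!$.

On a weight space $E$, the group $H^\circ$ acts by scalars, so the image $H_E$ of $H_1$ is finite modulo scalars. The scalar multiples of elements of $H_E$ that have determinant one form a finite unitary group. By (T1), it has an abelian subgroup of index at most $J_0(D)$. The elements of $H_E$ proportional to members of this subgroup form an abelian subgroup of index at most $J_0(D)$ in $H_E$. The intersection, over all $E$, of the preimages of these subgroups in $H_1$ is the required subgroup.
\end{proof}

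For a finite set $Y\subset V$, define its \emph{moment feature} by
\[
\mu_V(Y)=\Bigl(\sum_{y\in Y}y^{\otimes j}\Bigr)_{0\le j\le4J(D)}.
\]
It satisfies $\mu_V(gY)=g\mu_V(Y)$ for $g\in\OO(V)$. It also determines $\sum_{y\in Y}f(y)$ for every polynomial $f$ of degree at most $4J(D)$.

\begin{lemma}[Moment sufficiency]
\label{lem:moment}
Let the finite set $Y\subset V$ lie in one orbit of a closed group $H\subset\OO(V)$ with $H^\circ$ abelian. If a closed connected group $K\subset\OO(V)$ fixes $\mu_V(Y)$, then the commutator subgroup of $K$ fixes every point of $Y$.
\end{lemma}

\begin{proof}
\emph{Step~1: certain coordinates have constant modulus.}
Let $A\subset H$ be the abelian subgroup of Lemma~\ref{lem:jordan}. Choose a basis of $V\otimes\CC$ that diagonalizes $A$, and let $\ell:V\to\CC$ be one of its coordinate functions. The function $|\ell|^2$ is $A$-invariant, so its set $\Lambda$ of values on $Y$ has at most $J(D)$ elements. The real polynomial
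\[
p(v)=\prod_{c\in\Lambda}\bigl(|\ell(v)|^2-c\bigr)
\]
vanishes on $Y$, and $p^2$ has degree at most $4J(D)$. For $g\in K$ we have $\mu_V(gY)=\mu_V(Y)$, and hence
\[
\sum_{y\in Y}p(gy)^2=\sum_{y\in Y}p(y)^2=0.
\]
Fix $y\in Y$ and put $f(g)=\ell(gy)$. Then $|f|^2$ takes its values in $\Lambda$. It is constant because $K$ is connected.

\step{Step~2: these coordinates are multiples of characters.}
Suppose that $f$ is not identically zero, so that it vanishes nowhere. Let $\xi$ belong to the Lie algebra of $K$. Since $\xi$ is skew,
\[
f(ge^{s\xi})=\sum_{\omega}c_\omega(g)e^{\mathrm i\omega s},\qquad s\in\RR,
\]
where $\mathrm i\omega$ ranges over the distinct eigenvalues of $\xi$. Only one coefficient can be nonzero. Otherwise, the largest and smallest frequencies present would contribute a nonconstant term to $|f(ge^{s\xi})|^2$ that no other term cancels.

Thus $f(ge^{s\xi})=f(g)e^{\mathrm i\omega(g)s}$. Differentiating at $s=0$ shows that $\omega(g)$ is continuous in $g$. It takes finitely many values, so it is constant. The function $\chi=f/f(1)$ therefore satisfies $\chi(ge^\xi)=\chi(g)\chi(e^\xi)$. By (T2), $\chi$ is a homomorphism from $K$ to $\CC^\times$.

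It follows that $\ell(gy)=\ell(y)$ for all $g$ in the commutator subgroup of $K$. This also holds when $f$ is identically zero. Since $\ell$ was any coordinate function, $gy=y$.
\end{proof}

\subsection{Single-layer pooling}

Write $\mu=\mu_{\RR^d}$, and let $W$ be the space in which it takes values. Let $W'$ be the space in which $\mu_W$ takes values. Both are direct sums of tensor powers of $\RR^d$ that depend only on $d$. By (T3), we fix a vector $\iota$ of invariant polynomials separating the $\OO(d)$-orbits in $W'\oplus\RR^d$.

\begin{definition}[State]
A \emph{state} consists of a nonempty subset $P'\subseteq P$ and a map $\phi:P'\to W$ such that $\phi(\br)$ anchors $\br$ for every $\br\in P'$. Its \emph{width} is the number of distinct values of $\phi$. It is stored as the list of these values, each with its preimage.
\end{definition}

Pooling a set of features by $\mu_W$ leads from $W$ to the larger space $W'$, so it cannot simply be repeated. We use the pooled feature only to select input points, and then compute a new feature in $W$ from those points.

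\begin{proposition}[One layer halves the width]
\label{prop:layer}
An equivariant procedure turns any state of width $m\ge2$ into a state of width at most $m/2$, defined on a subset of the old domain, in $O(n+m\log m)$ time.
\end{proposition}

\begin{proof}
Let $Q=\phi(P')\subset W$. By~\eqref{eq:packing}, its cutoff graph has bounded degree, so (T5) finds it in $O(m\log m)$ time. Each environment is then computed in $O(1)$ time, and we sort the environments.

\step{Case~1: the environments are not all equal.}
Among the environments that occur least often, choose the smallest. Restrict $\phi$ to the preimage of the features with this environment. The result is a state of width at most $m/2$.

\step{Case~2: the environments are all equal.}
By Lemma~\ref{lem:align}, there are at most $m/2$ components, and each is an orbit of a finite subgroup of $\OO(W)$. For each component $C$, compute $\tau_C=\mu_W(C)\in W'$. Let $Y_C$ be the set of all $\br\in\phi^{-1}(C)$ for which $\iota(\tau_C,\br)$ is lexicographically least. The new domain is the disjoint union of the sets $Y_C$, and the new map is
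\[
\phi_{\mathrm{new}}(\br)=\mu(Y_C),\qquad\br\in Y_C.
\]
It has at most $m/2$ values. We must show that $\mu(Y_C)$ anchors $Y_C$.

First apply Lemma~\ref{lem:moment} in $W$, to the set $C$ and the image of $K(\tau_C)^\circ$ in $\OO(W)$. It shows that $S(\tau_C)$ fixes every feature in $C$. For $\br\in Y_C$, Lemma~\ref{lem:anchor}(1) then gives
\[
\br\in F(\phi(\br))\subseteq F(\tau_C).
\]
Next, any two points $\br,\br'\in Y_C$ satisfy $\iota(\tau_C,\br)=\iota(\tau_C,\br')$, so they lie in one orbit of $K(\tau_C)$. Restrict $K(\tau_C)$ to $F(\tau_C)$ and extend it by the identity on the orthogonal complement. By Lemma~\ref{lem:anchor}(2), this is a closed subgroup of $\OO(d)$ with abelian identity component, and $Y_C$ lies in one of its orbits. A second application of Lemma~\ref{lem:moment}, now in $\RR^d$ with the connected group $K(\mu(Y_C))^\circ$, gives $Y_C\subseteq F(\mu(Y_C))$.

\smallskip
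All $\tau_C$, $Y_C$, and $\mu(Y_C)$ are computed in total time $O(n)$. Equal new features are identified by sorting at most $m/2$ vectors. In both cases every selection depends only on inner products in $W$, cardinalities, and the invariants $\iota$. The procedure is therefore equivariant.
\end{proof}

\subsection{Multi-layer pooling}

Put $\calW=(\RR^d)^{\otimes2}\oplus W^{\oplus d}$. For $\tau\in\calW$, let $U(\tau)$ be the range of its first component, viewed as a $d\times d$ matrix.

\begin{theorem}[A global anchoring feature]
\label{thm:pool}
An equivariant procedure computes, in $O(n\log n)$ time, a feature $\tau=\tau(P)\in\calW$ with
\[
\spn P=U(\tau)\subseteq F(\tau).
\]
\end{theorem}

\begin{proof}
\emph{Step~1: anchoring one point.}
Let $P_0\subseteq P$ be nonempty. The map $\phi(\br)=\mu(\{\br\})$ is a state on $P_0$, since $\br$ is a component of $\phi(\br)$. Apply Proposition~\ref{prop:layer} until the width is one. There are at most $\log_2n$ layers and their widths sum to at most $2n$, so the time is $O(n\log n)$. The remaining feature $\sigma(P_0)\in W$ depends equivariantly on $P_0$ and anchors at least one point of $P_0$.

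\step{Step~2: anchoring all points.}
Start with $\tau=(\sum_{\br\in P}\br\otimes\br,0,\dots,0)$, so that $U(\tau)=\spn P$. While $P_0=P\setminus F(\tau)$ is nonempty, write $\sigma(P_0)$ into the next unused copy of $W$. The stabilizer of the new feature fixes both the old feature and $\sigma(P_0)$. By Lemma~\ref{lem:anchor}(1), the new space $F(\tau)$ contains the old one and a point outside it. The loop therefore ends after at most $d$ repetitions. By Lemma~\ref{lem:anchor}(3), it is equivariant and each $P_0$ is found in $O(n)$ time.
\end{proof}

\section{Canonical Ordering under a Torus}
\label{sec:torus}

Pooling discards atoms and ignores types, so $\tau(P)$ is not complete. Its purpose is to reduce $G$ to the torus $\TT$. We now return to the whole configuration. We first solve a discrete translation problem, then deduce an ordering under $\TT$, and finally carry out the reduction.

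\subsection{Translations in a finite abelian group}

Let $A=\ZZ_{N_1}\times\dots\times\ZZ_{N_k}$ with $1\le N_i\le n$. For $I\subseteq\{1,\dots,k\}$, a subscript $I$ denotes projection to the coordinates in $I$. The group $A$ may have $n^k$ elements, so we cannot enumerate it.

We store a subgroup by the Hermite normal form of its preimage in $\ZZ^k$. By (T6), sums, intersections, projections, preimages, and orders of subgroups are computed in $(\log n)^{O(1)}$ time. Given this triangular basis, the lexicographically least element of a coset is found in $O(1)$ time by reducing one coordinate after another. Recall also that radix sort orders at most $n$ tuples of bounded length with entries in $\{0,\dots,n\}$ in $O(n)$ time.

\begin{lemma}[Coset selection]
\label{lem:coset}
Given a nonempty set $Z\subseteq A_I$ with $|Z|\le n$, one can compute in $O(n)$ time a coset $\kappa(Z)\subseteq Z$ of a subgroup of $A_I$, such that $\kappa(Z+c)=\kappa(Z)+c$ for all $c\in A_I$.
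\end{lemma}

\begin{proof}
It suffices to treat $A_I=A$. Let $A^{(j)}$ be the subgroup on which the first $j$ coordinates vanish. For $j=k,\dots,0$ we construct a nonempty set $Z_j\subseteq Z$ and a subgroup $H_j\subseteq A^{(j)}$, such that every nonempty intersection of $Z_j$ with a coset of $A^{(j)}$ is a single coset of $H_j$. Call these intersections \emph{blocks}. We start with $Z_k=Z$ and $H_k=0$, and finish with $\kappa(Z)=Z_0$.

Suppose that $Z_j$ and $H_j$ are given, with $j\ge1$. The blocks in one coset of $A^{(j-1)}$ have distinct $j$th coordinates, which order them cyclically. The \emph{increment} of a block is its successor minus itself, an element of $A^{(j-1)}/H_j$. It is zero for a block that is alone. We compare increments by their least representatives.

If the increments of all blocks are not equal, divide the blocks into those with the least increment and the rest. Keep the smaller part, or the first part in case of a tie, and recompute successors and increments. Repeat until all increments equal one element $\delta+H_j$. In each coset of $A^{(j-1)}$, the surviving blocks, if any, now form one cycle under addition of $\delta$. Their union is a coset of $H_{j-1}=H_j+\langle\delta\rangle$. Let $Z_{j-1}$ be the surviving set.

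Cyclic orders and increments are unchanged by translation, which proves the identity for $\kappa$. After one radix sort, the blocks are consecutive runs of the list. Each pass is linear in the size of the current set, and each pass that discards blocks at least halves that size. The total time is $O(n)$.
\end{proof}

Suppose that each label $\lambda\in\{1,\dots,n\}$ has a prescribed support $I(\lambda)\subseteq\{1,\dots,k\}$. A \emph{pattern} is a set $\Omega$ of $n$ pairs $(\lambda,\alpha)$, each with an \emph{address} $\alpha\in A_{I(\lambda)}$. An element $c\in A$ acts by $(\lambda,\alpha)\mapsto(\lambda,\alpha+c_{I(\lambda)})$.

\begin{lemma}[Canonical translate]
\label{lem:translate}
In $O(n\log n)$ time one can compute the stabilizer of a pattern $\Omega$ in $A$, and an element $c\in A$ such that $\Omega+c$ depends only on the $A$-orbit of $\Omega$.
\end{lemma}

\begin{proof}
We maintain a subgroup $B$, initially $A$, and a current translate of the input, again written $\Omega$.

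\step{Step~1: one round.}
For each $(\lambda,\alpha)\in\Omega$, compute the least element $\bar\alpha$ of $\alpha+B_{I(\lambda)}$. Sort the pairs into classes by the key $(\lambda,\bar\alpha)$. If every class has $|B_{I(\lambda)}|$ elements, then $\Omega$ is $B$-invariant and we stop.

Otherwise take the first class with fewer elements. Let $(\lambda,\bar\alpha)$ be its key, $Z$ its set of addresses, and $I=I(\lambda)$. Compute $\kappa(Z)=y+H$. Since
\[
y+H\subseteq Z\subsetneq\bar\alpha+B_I,
\]
$H$ is a proper subgroup of $B_I$. Find $b\in B$ with $y+b_I=\bar\alpha$. Replace $\Omega$ by $\Omega+b$, and $B$ by $B'=\{e\in B:e_I\in H\}$.

A round takes $O(n)$ time, and $|B'|\le|B|/2$. There are at most $k\log_2n+1$ rounds. We let $c$ be the sum of the elements $b$.

\step{Step~2: correctness.}
Consider two runs on inputs in the same $A$-orbit. We claim that in each round they have the same $B$, and that their patterns differ by some $e\in B$. This holds initially. If it holds in a round, both runs see the same keys and class sizes. Either both stop, or they select the sets $Z$ and $Z+e_I$. In the latter case they find the same $H$, and the choices $y',b'$ of the second run satisfy $y'\in y+e_I+H$. Hence
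\[
(e+b'-b)_I=e_I+y-y'\in H.
\]
The new patterns thus differ by an element of $B'$, which proves the claim. The final patterns are $B$-invariant, so they are equal.

Finally, an element of $B$ that stabilizes $\Omega$ stabilizes $Z$ and $\kappa(Z)$, so it lies in $B'$. Thus $B$ always contains the stabilizer, and equals it at the end.
\end{proof}

\subsection{Rotations of the coordinate planes}

Angles are real numbers, but their cyclic order is discrete. Recording the angular gaps as labels turns the action of $\TT$ into the translation problem just solved.

\begin{proposition}[Ordering under $\TT$]
\label{prop:torus}
In $O(n\log n)$ time one can order the atoms of $X$ so that configurations in the same $\TT$-orbit yield lists related term by term by an element of $\TT$. One also obtains at most $k$ generators for the group of permutations induced by $\{t\in\TT:tX=X\}$. The positions are accessed only through a fixed finite collection of definable tests, each involving at most four atoms.
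\end{proposition}

\begin{proof}
Write $\br_a=(w_{a1},\dots,w_{ak},h_a)\in\CC^k\times\RR^{d-2k}$. For each $i$, sort the distinct rays from the origin through the nonzero numbers $w_{ai}$. Number them counterclockwise by $\ZZ_{N_i}$, starting anywhere, and put $N_i=1$ if there are none. If $w_{ai}\ne0$, let $\gamma_{ai}\in(0,2\pi]$ be the angle from its ray to the next ray. Otherwise put $\gamma_{ai}=0$. Give atom $a$ the label
\[
\bigl(z_a,\ h_a,\ (|w_{ai}|,\gamma_{ai})_{i=1}^k\bigr).
\]
The support of this label is $\{i:w_{ai}\ne0\}$, and the address of the atom lists the numbers of its rays. Distinct atoms have distinct pairs of label and address. Replacing labels by their ranks gives a pattern $\Omega$.

Moduli and angles need only be compared, not computed. Each comparison is a definable test on at most four positions. Hence $\Omega$ is obtained by sorting in $O(n\log n)$ time.

An element of $\TT$ preserves all labels and shifts the numbering of the rays in each plane. Configurations in the same $\TT$-orbit thus give patterns in the same $A$-orbit. Conversely, a list of labels and addresses specifies the gap after every numbered ray, since each ray contains a coordinate of some atom. It therefore determines the ordered configuration up to the direction of ray $0$ in each plane, that is, up to $\TT$.

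Apply Lemma~\ref{lem:translate}, renumber the rays by the resulting $c$, and sort the atoms by label and address. Configurations in the same $\TT$-orbit now give identical lists of labels and addresses, which proves the first statement. By the preceding paragraph, the stabilizer of $\Omega$ induces the same permutations as $\{t\in\TT:tX=X\}$. Its Hermite basis supplies the generators.
\end{proof}

\subsection{Reduction to the torus}

It remains to pass from an anchoring feature to a bounded number of coordinate frames. Let $\calW_0$ be the set of $\tau\in\calW$ with $U(\tau)\subseteq F(\tau)$.

\begin{lemma}[Boundedly many frames]
\label{lem:frames}
There are an integer $q=q(d)$ and definable maps $\tau\mapsto\tau^*\in\calW$ and $\tau\mapsto g_j(\tau)\in G$, $1\le j\le q$, defined on a set containing $\calW_0$, with the following properties.
\begin{enumerate}
\item We have $g_j(\tau)\tau=\tau^*$ for every $j$.
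\item Every $g\in G$ with $g\tau=\tau^*$ agrees on $U(\tau)$ with $t\,g_j(\tau)$ for some $t\in\TT$ and some $j$.
\item We have $(h\tau)^*=\tau^*$ for all $h\in G$.
\end{enumerate}
\end{lemma}

\begin{proof}
The group $K(\tau)\cap G$ is defined by equations of bounded degree in $d^2$ variables. By (T4), it has at most $q$ components, for some $q$ independent of $\tau$. Let $\calZ(\tau)$ be the set of those $\tau^*\in\calW$ for which some $g_1,\dots,g_q\in G$ satisfy the first two properties. This is a definable family. Replacing $g_j$ by $g_jh^{-1}$ shows that $\calZ(h\tau)=\calZ(\tau)$ for $h\in G$.

We claim that $\calZ(\tau)$ is nonempty for $\tau\in\calW_0$. The group $K(\tau)$ preserves $U=U(\tau)$. For $h\in K(\tau)^\circ$, let $\hat h$ equal $h$ on $U$ and the identity on $U^\perp$. By Lemma~\ref{lem:anchor}(2), these maps form a closed connected abelian subgroup of $\SO(d)$. By (T2), there is $g_0\in\SO(d)$ with $g_0\hat hg_0^{-1}\in\TT$ for all such $h$.

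Choose $h_1,\dots,h_q\in K(\tau)\cap G$ meeting every component, with repetitions if necessary. Put $\tau^*=g_0\tau$ and $g_j=g_0h_j$. If $g\in G$ and $g\tau=\tau^*$, then $g=g_0hh_j$ for some $h\in K(\tau)^\circ$ and some $j$. Since $h_j$ preserves $U$, the map $g$ agrees on $U$ with $(g_0\hat hg_0^{-1})g_j$. This proves the claim.

Now apply the selection statement of (T4) twice. First select $\tau^*\in\calZ(\tau)$ depending only on the set $\calZ(\tau)$, which gives the third property. Then select a tuple $(g_1,\dots,g_q)$ satisfying the first two.
\end{proof}

\section{Optimal Congruence Theorem}
\label{sec:main}

Theorem~\ref{thm:pool} and Lemma~\ref{lem:frames} provide boundedly many frames, and Proposition~\ref{prop:torus} orders the atoms in each of them. Lemma~\ref{lem:gram} converts these orderings into an invariant.

\begin{theorem}[Complete representation in optimal time]
\label{thm:main}
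Fix $d\ge1$ and $G\in\{\OO(d),\SO(d)\}$. There is a complete representation $\Phi$ of $n$-atom configurations in $\RR^d$, with values in $\RR^{(d+1)n+1}$, that is computed deterministically in $O(n\log n)$ time. The complexity of deciding congruence is $\Theta(n\log n)$.
\end{theorem}

\begin{proof}
\emph{Step~1: the algorithm.}
Compute $\tau=\tau(P)$ by Theorem~\ref{thm:pool}. Then $\tau\in\calW_0$; write $g_j=g_j(\tau)$. For each $j\le q$, order the atoms by applying Proposition~\ref{prop:torus} to $g_jX$. Let $\Psi_j$ be the vector of Lemma~\ref{lem:gram} for $X$ in this order. Return the lexicographic minimum
\[
\Phi(X)=\min_{1\le j\le q}\Psi_j.
\]

The matrices $g_j$ are never computed. Each test made in Proposition~\ref{prop:torus} is a fixed definable condition on at most four vectors $g_j(\tau)\br_a$. It is therefore a fixed definable condition on $\tau$ and at most four input positions, and (T4) decides it in $O(1)$ time. The total time is $O(n\log n)$.

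\step{Step~2: completeness.}
If $\Phi(X)=\Phi(X')$, then $X$ and $X'$ are congruent by Lemma~\ref{lem:gram}. For the converse, $P\subset U(\tau)$ and the first two properties of Lemma~\ref{lem:frames} give the following equality of sets of $\TT$-orbits:
\begin{equation}
\label{eq:orbits}
\{\TT g_jX:1\le j\le q\}=\{\TT gX:g\in G,\ g\tau=\tau^*\}.
\end{equation}
Replacing $X$ by $hX$ with $h\in G$ replaces $\tau$ by $h\tau$ and leaves $\tau^*$ unchanged. The right-hand side of~\eqref{eq:orbits} is thus unchanged. By Proposition~\ref{prop:torus} and the $G$-invariance of $\Psi$, the vector $\Psi_j$ depends only on the orbit $\TT g_jX$. Hence $\Phi(hX)=\Phi(X)$, in whatever order the atoms are presented.

\step{Step~3: optimality.}
Comparing $\Phi(X)$ with $\Phi(X')$ decides congruence. The matching lower bound is classical~\cite{atkinson}, and we recall the reason. The ordered lists congruent to $n$ equally spaced collinear atoms of one type form at least $n!/2$ connected components. For fixed $n$, a program in our model unfolds into an algebraic computation tree. By Ben-Or's theorem~\cite{benor}, such a tree accepting a subset of $\RR^{dn}$ with $N$ components has depth $\Omega(\log N)-O(n)$.
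\end{proof}

A configuration can have on the order of $n^{\lfloor d/2\rfloor}$ symmetries, as regular polygons in orthogonal planes show. The same computation describes all of them.

\begin{corollary}[Symmetry group]
In $O(n\log n)$ time one can compute $O(1)$ permutations that generate the group of permutations of the atoms induced by $\{h\in G:hX=X\}$.
\end{corollary}

\begin{proof}
Take the generators that Proposition~\ref{prop:torus} gives for $g_1X$. For every $j$ with $\Psi_j=\Psi_1$, add the permutation taking the $j$th ordering to the first. All of these are induced by symmetries, the latter by Lemma~\ref{lem:gram}.

Let $hX=X$ with $h\in G$. By equivariance $h\tau=\tau$, so $g_1h$ agrees on $\spn P$ with $tg_j$ for some $t\in\TT$ and some $j$. Thus $g_jX$ and $g_1X$ lie in one $\TT$-orbit. Consequently $\Psi_j=\Psi_1$, and the added permutation is induced by $h_j=g_1^{-1}t'g_j$ for some $t'\in\TT$. On $\spn P$ we have $hh_j^{-1}=g_1^{-1}t(t')^{-1}g_1$. The permutation induced by this map lies in the group generated by the first set.
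\end{proof}

\begin{corollary}[Geometric graphs]
Graphs with $m$ edges and $n$ vertices at distinct positions in $\RR^d$ have a complete representation, for congruences that preserve edges, computable in $O((n+m)\log n)$ time.
\end{corollary}

\begin{proof}
Center the vertices. Let $\delta$ be their least distance and $\rho$ their largest norm, and put $\epsilon=\delta^2/(16\rho^2)$. For each ordered adjacent pair $(a,b)$, add an atom of a reserved type at $\br_a+\epsilon(\br_b-\br_a)$. Since $\delta\le2\rho$, this atom lies within $\delta/4$ of $\br_a$. Its position therefore determines $a$, and then $b$. The enlarged configurations have distinct positions, and they are congruent exactly when the graphs are. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[Other geometries]
In every fixed dimension, $O(n\log n)$ time suffices to decide affine equivalence of $n$-point sets, and congruence of $n$-point sets on the sphere or in hyperbolic space.
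\end{corollary}

\begin{proof}
For the sphere, add its center as an atom of a reserved type.

For affine equivalence, center each set and equip its span with the inner product given by the inverse of $\sum_a\br_a\br_a^T$ on that span. A linear bijection between the spans that matches the two sets is an isometry for these inner products. The problem is thus one of congruence.

For hyperbolic space, use the hyperboloid model. The sum of the points of a set is timelike, and its Lorentz-orthogonal complement is Euclidean. Projection to this complement is injective on the hyperboloid and sends the set to a centered set. Every isometry between two sets matches their sums, and so induces a congruence of the projections. Conversely, a linear isometry matching the projections extends to the hyperboloid by matching the two unit timelike directions.

In the last two cases, orthonormal coordinates for both inputs require at most $2d$ square roots in total. Store every number as a quotient of linear combinations of the square-free products of these roots. Each arithmetic operation then costs $O(1)$, and so does each sign test by (T4). Theorem~\ref{thm:main} applies.
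\end{proof}

\section{Discussion and outlook}
\label{sec:discussion}

In the approximation theory of~\cite{mingwang}, frame alignment recovers a large neighborhood from small ones, and symmetric environments are excluded by hypothesis. Here the same alignment makes symmetric environments useful. When a bounded number of hops fails to distinguish any two nodes, that failure certifies a group structure on each component. This replaces the analysis of special cases that was needed in dimension four.

The running time does not rely on packing information into long real numbers. Each layer computes its features from input positions, so every real quantity in Theorem~\ref{thm:main} is a rational function of bounded degree in the input. For integer coordinates of $b$ bits, multiplying by $n$ before centering keeps the positions integral. All numerators and denominators then have $O(b+\log n)$ bits.

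The result is optimal in $n$ only. Jordan's bound is applied first in $\RR^d$ and then in the much larger space $W$, and the tests in the last stage come from quantifier elimination. The resulting constant is enormous, and we do not propose the algorithm for practical use. It would be interesting to obtain time $2^{d^{O(1)}}n\log n$.

The representation is also discontinuous, since pooling depends on exact equalities. It therefore does not meet the hypotheses of the approximation theorem in~\cite{mingwang}, and it does not decide congruence up to a tolerance. We leave open whether a continuous complete representation can be evaluated in nearly linear time.

\end{document}
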